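\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\nL}{\|\mathbf{L}\|_1}
\newcommand{\ns}{\|\boldsymbol{\sigma}\|_1}

\begin{document}
\title{One-Bit Over-the-Air Aggregation for Federated Edge Learning: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{federated edge learning} (FEEL), wireless devices train a common model by sending stochastic gradients to a server. The \emph{one-bit broadband digital aggregation} (OBDA) scheme of Zhu, Du, G\"und\"uz and Huang sends only their signs and lets the channel add them up. Its convergence was established by bounding the decoding error probability with the inequalities of Gauss and Cantelli. We give a short, self-contained proof that uses no tail bound. It rests on one observation: a suitably rescaled sign is an estimate of the gradient with at most three times the original variance. A single inequality then handles Gaussian noise, fading and channel estimation errors, and gives smaller constants. Two factors, one due to the learning rate and one to channel truncation, are missing from the original statements. We restore them, show by examples that they are needed, and give parameter ranges in which the statements follow exactly as printed.
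\end{abstract}

\section{Introduction}
When many devices share one wireless uplink, sending gradients can dominate the cost of distributed training. Zhu \emph{et al.} \cite{zhu} reduce this cost by combining one-bit quantization with over-the-air aggregation. All devices transmit their gradient signs at once, and the server keeps the sign of the noisy sum. Their main result \cite[Theorem 1]{zhu} bounds the convergence rate over an \emph{additive white Gaussian noise} (AWGN) channel. Two extensions \cite[Theorems 2 and 3]{zhu} treat fading with perfect and imperfect \emph{channel-state information} (CSI). This paper gives a simpler proof for all three settings.

\subsection{Majority Vote over Error-Free Links}
The standard analysis is due to Bernstein \emph{et al.} \cite{b18,b19}. Gauss' inequality first bounds the probability that one device has the wrong sign, by different formulas for small and large gradients. A calculation in each regime converts this into a bound on the ratio of variance to squared mean. Cantelli's inequality is then applied to the binomial number of correct votes, and the result is relaxed so that it can be summed over coordinates.

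Later work shortens parts of this argument while aiming at different conclusions. Safaryan and Richt\'arik \cite[Lemma 1]{sr} give a one-formula bound for a single vote, and measure progress in a norm weighted by the success probabilities. Chen and Wang \cite{cw} relax Gauss' bound to treat one device. Paz \emph{et al.} \cite{paz} bound the error of the majority by a multiple of the single-device error rate. This needs no assumption on the shape of the noise, but gives no gain from having many devices.

\subsection{Majority Vote over the Air}
The proof in \cite{zhu} adds channel noise to the Gauss--Cantelli argument. For fading it estimates two binomial sums separately. For imperfect CSI it linearizes the channel inversion and discards the remainder. Jiang and Zhou \cite{jz} observe that votes need not arrive with equal amplitudes, and bound the failure probability of a weighted vote by a sub-Gaussian tail. We adopt their weighted-vote viewpoint to handle CSI errors.

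\subsection{Contributions and Organization}
Let $G$ be a symmetric unimodal estimate of a gradient coordinate $g>0$, with variance at most $s^2$. We show that
\begin{equation}\label{eq:idea}
\sqrt{g^2+3s^2}\;\sgn(G)
\end{equation}
has mean at least $g$ and variance at most $3s^2$. The decoder is unaffected by positive scaling. It therefore takes the sign of an average of such estimates, plus noise, and it only remains to add variances. This replaces Gauss' inequality, the two-regime calculation and Cantelli's inequality. The consequences for $K$ devices are as follows.
\begin{itemize}
\item \textbf{AWGN}: We prove \cite[Theorem 1]{zhu} with the constant $2$ lowered to $\sqrt3$. The statement has a batch parameter $\gamma$. Our bound holds for all $\gamma>0$ and implies the printed one for all $\gamma\ge1$. For $\gamma<1$ the printed one is false.
\item \textbf{Fading with perfect CSI}: We average the same inequality over the set of active devices, which takes one integral. The data-noise term has order $1/\sqrt{\alpha K}$, where $\alpha$ is the probability of being active. The printed order $1/\sqrt K$ cannot hold uniformly in $\alpha$.
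\item \textbf{Fading with imperfect CSI}: Estimation errors only change the weights of the votes, so no linearization is needed. The scaling factor in the bound improves from $1+O(1/\sqrt K)$ to $1+O(1/K)$.
\end{itemize}

The ingredients have precedents. Viewing a noisy or randomized sign as a rescaled gradient estimate is familiar from methods that inject the randomness on purpose \cite{chen,jin,sr}. Here the data noise supplies it, through Khinchine's representation of a unimodal law as a mixture of uniform laws \cite{dj}. That representation is also a known route to Gauss' inequality \cite{kl}. The factor three is a non-asymptotic counterpart of the Hodges--Lehmann bound $1/3$ on the efficiency of the sign test \cite{hl}. Bounding the loss of a sign or normalized step by the mean error of the estimate is standard for one device \cite{b18,cm}. What we add is the normalization \eqref{eq:idea}, which lets this one-device argument cover the whole noisy vote. Every step is proved below.

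\emph{Organization}: Sections II and III recall the models and the scheme. Sections IV and V state the results for AWGN and fading channels. Section VI gives the counterexamples, and Section VII concludes. The theorems are proved in the Appendix.

\section{Learning and Communication Models}
\subsection{Learning Model}
A server and $K$ devices minimize a differentiable loss $F:\mathbb R^q\to\mathbb R$ over $N$ rounds, starting from a fixed $\bw^{(0)}$. Write $F^{(n)}=F(\bw^{(n)})$ and $\bg^{(n)}=\nabla F(\bw^{(n)})$. In round $n$, device $k$ forms an estimate $\bg_k^{(n)}$ of $\bg^{(n)}$ from a mini-batch of size $n_b$. Within a round we drop $n$ and denote the $i$-th coordinates by $g_{k,i}$ and $g_i$. The quantity to be bounded is
\[
\bar G=\E\Big[\frac1N\sum_{n=0}^{N-1}\|\bg^{(n)}\|_1\Big].
\]

\subsection{Communication Model}
Each coordinate occupies one sub-channel use. If device $k$ sends $x_k$, the server receives $\sum_k h_kx_k+z$. The real part of $z$ is a centered Gaussian with variance in $(0,\sigma_z^2]$. Over the AWGN channel, $h_k=1$. Under fading, $h_k\sim\mathcal{CN}(0,1)$, and device $k$ knows
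\[
\hat h_k=h_k+\Delta_k,\qquad |\Delta_k|\le\Delta_{\max}.
\]
Perfect CSI means $\Delta_{\max}=0$.

All distributional assumptions are conditional on the earlier rounds, as is implicit in the proofs of \cite{zhu}. For each coordinate, the $K$ gradient estimates, the $K$ channel coefficients, the vector $(\Delta_1,\dots,\Delta_K)$ and the noise are mutually independent. The $\Delta_k$ may depend on one another, and dependence between coordinates is unrestricted.

\section{One-Bit Broadband Digital Aggregation (OBDA)}
\subsection{Transmitter}
As in the analysis of \cite{zhu}, the symbols are binary, with $\sgn(0)=1$. Let $\rho_0$ be the target receive power and $\rho=\rho_0/\sigma_z^2$ the receive signal-to-noise ratio. Over the AWGN channel, every device sends $\sqrt{\rho_0}\,\sgn(g_{k,i})$. Under fading, only the devices in $\mathcal K=\{k:|\hat h_k|^2\ge g_{\sf th}\}$ are active, for a threshold $g_{\sf th}>0$, and they send $\sqrt{\rho_0}\,\sgn(g_{k,i})/\hat h_k$. Put
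\[
\alpha=\Prob(|h_k|^2\ge g_{\sf th})=e^{-g_{\sf th}}.
\]

\subsection{Receiver}
The real part of the received signal, divided by $\sqrt{\rho_0}$, is
\begin{equation}\label{eq:Y}
Y_i=\sum_{k\in\mathcal K}c_k\,\sgn(g_{k,i})+\zeta .
\end{equation}
Here $c_k=\mathrm{Re}(h_k/\hat h_k)$, and $\zeta$ is a centered Gaussian with
\[
\E|\zeta|\le\sqrt{2/(\pi\rho)}\le1/\sqrt\rho.
\]
In the AWGN case all devices are active and $c_k=1$. The server broadcasts $v_i=\sgn(Y_i)$, and the model becomes $\bw^{(n+1)}=\bw^{(n)}-\eta\bv^{(n)}$.

\section{Convergence Analysis over AWGN Channels}
\subsection{Basic Assumptions}
We use the four assumptions of \cite{zhu} throughout.

\begin{assumption}[Lower Bound]
$F\ge F^*$ on $\mathbb R^q$.
\end{assumption}

\begin{assumption}[Smoothness]
There is a nonzero vector $\mathbf L$ with entries $L_i\ge0$ such that, for all $\bw$ and $\mathbf u$,
\[
|F(\bw+\mathbf u)-F(\bw)-\nabla F(\bw)^T\mathbf u|\le\tfrac12\textstyle\sum_iL_iu_i^2 .
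\]
\end{assumption}

\begin{assumption}[Variance]
Each $g_{k,i}$ has mean $g_i$ and variance at most $s_i^2$, where $s_i=\sigma_i/\sqrt{n_b}$ and $\boldsymbol\sigma=(\sigma_i)$ bounds the single-sample standard deviations.
\end{assumption}

\begin{assumption}[Symmetry and Unimodality]
Apart from a possible atom at $g_i$, each $g_{k,i}$ has a density that is a non-increasing function of the distance to $g_i$.
\end{assumption}

\subsection{Convergence Analysis}
Following \cite{zhu}, take $n_b=N/\gamma$ with $\gamma>0$, and $\eta=1/\sqrt{\nL n_b}$. Abbreviate
\[
A=\sqrt{\nL}\,\big(F^{(0)}-F^*+\gamma/2\big).
\]

\begin{theorem}\label{th:awgn}
Suppose $K\sqrt\rho>1$, and let $a_{\sf AWGN}=\big(1-\frac1{K\sqrt\rho}\big)^{-1}$. Over the AWGN channel, for every $\gamma>0$,
\begin{equation}\label{eq:awgn}
\bar G\le\frac{a_{\sf AWGN}}{\sqrt{\gamma N}}\Big(A+\frac{\sqrt3\gamma}{\sqrt K}\ns+\frac{\sqrt3\gamma}{K\sqrt\rho}\ns\Big).
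\end{equation}
In particular, for every $\gamma\ge1$,
\begin{equation}\label{eq:old1}
\bar G\le\frac{a_{\sf AWGN}}{\sqrt{N}}\Big(A+\frac{2\gamma}{\sqrt K}\ns+\frac{2\gamma}{K\sqrt\rho}\ns\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:awgn}.
\end{proof}

\begin{remark}[Dependence on $\gamma$]
Inequality \eqref{eq:old1} is \cite[Theorem 1]{zhu}, where positivity of $a_{\sf AWGN}$ is implicit and any $\gamma>0$ is allowed. In one term, the proof there substitutes $1/\sqrt{\nL N}$ for $\eta=\sqrt{\gamma/(\nL N)}$. With the correct value it gives \eqref{eq:old1} with $\sqrt{\gamma N}$ in place of $\sqrt N$, which \eqref{eq:awgn} implies for every $\gamma$. Section \ref{sec:ex1} shows that this change is necessary when $\gamma<1$.
\end{remark}

\section{Convergence Analysis over Fading Channels}
\subsection{Convergence Rate with Perfect CSI}
Under fading the number of voters is random and may be zero.

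\begin{theorem}\label{th:fad}
With fading and perfect CSI, for every $\gamma>0$,
\begin{equation}\label{eq:fad}
\bar G\le\frac{a_{\sf FAD}}{\sqrt{\gamma N}}\Big(A+\frac{\sqrt6\gamma}{\sqrt{\alpha K}}\ns+\frac{2\sqrt3\gamma}{\alpha K\sqrt\rho}\ns\Big),
\end{equation}
provided that
\[
\frac1{a_{\sf FAD}}:=1-(1-\alpha)^K-\frac2{\alpha K\sqrt\rho}>0 .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:fad}.
\end{proof}

\begin{remark}[Effect of Truncation]\label{rem:fad}
The bound printed as \cite[Theorem 2]{zhu} is
\begin{equation}\label{eq:old2}
\bar G\le\frac{a_{\sf FAD}}{\sqrt{N}}\Big(A+\frac{2\gamma}{\sqrt{K}}\ns+\frac{4\gamma}{\alpha K\sqrt\rho}\ns\Big).
\end{equation}
It follows from \eqref{eq:fad} when $\alpha\gamma\ge3/2$. It is false in general, even for $\gamma=1$; see Section \ref{sec:ex2}. What the proof in \cite{zhu} yields, through its Lemma 6, is \eqref{eq:old2} with $2\sqrt6/\sqrt{\alpha K}$ in place of $2/\sqrt K$ and $\sqrt{\gamma N}$ in place of $\sqrt N$. Theorem \ref{th:fad} implies this corrected statement for all parameters and halves its middle term.
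\end{remark}

\subsection{Convergence Rate with Imperfect CSI}
The hypothesis in \cite{zhu} is $\Delta_{\max}\ll\sqrt{g_{\sf th}}$. We need only
\[
\epsilon:=\Delta_{\max}/\sqrt{g_{\sf th}}<1 .
\]

\begin{theorem}\label{th:csi}
Let $\rho_\epsilon=\frac\pi2(1-\epsilon)^2\rho$. With fading and imperfect CSI, for every $\gamma>0$,
\begin{equation}\label{eq:csi}
\bar G\le\frac{a_\epsilon}{\sqrt{\gamma N}}\Big(A+\frac{\sqrt6\gamma\ns}{(1-\epsilon)\sqrt{\alpha K}}+\frac{2\sqrt3\gamma\ns}{\alpha K\sqrt{\rho_\epsilon}}\Big),
\end{equation}
provided that
\[
\frac1{a_\epsilon}:=1-(1-\alpha)^K-\frac2{\alpha K\sqrt{\rho_\epsilon}}>0 .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:fad}.
\end{proof}

The factor $\pi/2$ comes from the Gaussian value of $\E|\zeta|$. We discarded it in Theorems \ref{th:awgn} and \ref{th:fad} to keep the scaling factors of \cite{zhu}.

\begin{remark}[Effect of Estimation Errors]
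The bound printed as \cite[Theorem 3]{zhu} is \eqref{eq:old2} with a penalty $\kappa$ subtracted from $1/a_{\sf FAD}$ and with $2\kappa\gamma\ns$ added inside the parentheses. For errors of variance $\sigma_\Delta^2$, the penalty is
\[
\kappa=\frac{2\sqrt6\,\sigma_\Delta}{\sqrt{\alpha K}\,(\sqrt{g_{\sf th}}-\Delta_{\max})^{1/2}} .
\]
If $\epsilon\le1/5$, then $\rho_\epsilon\ge\rho$ and $1/(1-\epsilon)\le5/4$. Hence \eqref{eq:csi} implies that statement, with the two corrections of Remark \ref{rem:fad}, even after $\kappa$ is replaced by zero. If also $\alpha\gamma\ge5/2$, it implies the statement as printed. For fixed $\alpha$, $\rho$ and $\epsilon$, we have $a_\epsilon=1+O(1/K)$, the same order as with perfect CSI.
\end{remark}

\section{Counterexamples}
The following examples justify the two corrections and play no part in the proofs. Both use $q=1$, $L_1=1$, $F^*=0$ and Gaussian gradient noise.

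\subsection{Effect of the Batch Parameter}\label{sec:ex1}
Fix $\gamma<1$. Let $F(w)=w^2/2$ for $|w|\le1$ and $F(w)=|w|-1/2$ otherwise. Start at $w^{(0)}=1+N\eta=1+\sqrt{\gamma N}$. Whatever is decoded, all iterates are at least $1$, so $\bar G=1$. As $N\to\infty$, the right side of \eqref{eq:old1} tends to $a_{\sf AWGN}\sqrt\gamma$, which is below $1$ when $K\sqrt\rho$ is large. Thus \eqref{eq:old1} fails. The right side of \eqref{eq:awgn} tends to $a_{\sf AWGN}$, so it is asymptotically tight as $K\sqrt\rho\to\infty$.

\subsection{Effect of the Active Population}\label{sec:ex2}
Let $F(w)=w^2/2$, $w^{(0)}=0$ and $\gamma=1$. Take perfect CSI, $\alpha=1/K$, $\rho=K$ and $\sigma_1=K^{1/4}$. Fix $N$ and let $K\to\infty$. The right side of \eqref{eq:old2} tends to
\[
\frac{1}{2(1-e^{-1})\sqrt N}<\frac1{\sqrt N}.
\]
Since $|w^{(n)}|\le\sqrt N$, each vote can be coupled to equal a fair coin except with probability $O(K^{-1/4})$, uniformly over the past. The expected number of active devices is one, so the same holds for the decoded sign. Hence the bounded sequence $(\sqrt N w^{(n)})_{n<N}$ converges in law to a simple random walk $(S_n)_{n<N}$, and
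\[
\bar G\to N^{-3/2}\sum_{n<N}\E|S_n| .
\]
Because $\E|S_n|\sim\sqrt{2n/\pi}$, this limit approaches $\frac23\sqrt{2/\pi}$ as $N$ grows. So \eqref{eq:old2} fails when $N$, and then $K$, are large. The printed \cite[Theorem 3]{zhu} reduces to \eqref{eq:old2} for zero estimation error, so it fails too.

\section{Concluding Remarks}
Under symmetric unimodal gradient noise, one-bit quantization costs at most a factor of three in variance. This fact reduces the convergence analysis of OBDA to a mean and variance computation, in which the channel enters only through the vote weights and the mean absolute noise. Lemma \ref{lem:vote} allows arbitrary positive weights, so it can also be applied to other power-control policies. Like the analysis in \cite{zhu}, ours concerns binary symbols. With quadrature modulation and imperfect CSI, cross-talk between the two components would have to be bounded as well.

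\appendices
\section{Proof of Theorem \ref{th:awgn}}\label{app:awgn}
All three theorems rest on the following inequality.

\begin{lemma}\label{lem:vote}
Let $G_1,\dots,G_J,\zeta$ be independent, with $J\ge1$ and $\E\zeta=0$. Suppose each $G_k$ is symmetric and unimodal about $g$, with standard deviation at most $s$. If $Y=\sum_kc_k\,\sgn(G_k)+\zeta$ with constants $c_k>0$, then
\[
\E[g\,\sgn(Y)]\ge|g|-\sqrt3s\frac{\|\bc\|_2}{\|\bc\|_1}-\big(|g|+\sqrt3s\big)\frac{\E|\zeta|}{\|\bc\|_1}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:vote}.
\end{proof}

Let $\E_n$ denote expectation given the rounds before $n$. Applying Lemma \ref{lem:vote} to \eqref{eq:Y} with $J=K$ and $c_k=1$ gives
\begin{equation}\label{eq:align}
\E_n[g_iv_i]\ge|g_i|/a-Cs_i ,
\end{equation}
where $a=a_{\sf AWGN}$ and $C=\sqrt3\big(\frac1{\sqrt K}+\frac1{K\sqrt\rho}\big)$.

The rest is the usual descent argument \cite{b18}. By Assumption 2 and $v_i^2=1$,
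\[
\eta\sum_ig_iv_i\le F^{(n)}-F^{(n+1)}+\frac{\eta^2}2\nL .
\]
Take expectations, insert \eqref{eq:align}, sum over $n<N$, and divide by $\eta N$. Since $F^{(N)}\ge F^*$,
\begin{align}
\frac{\bar G}a&\le\frac{F^{(0)}-F^*}{\eta N}+\frac\eta2\nL+\frac{C\ns}{\sqrt{n_b}}\notag\\
&=\frac{A+\gamma C\ns}{\sqrt{\gamma N}}.\label{eq:descent}
\end{align}
This is \eqref{eq:awgn}. For $\gamma\ge1$ it implies \eqref{eq:old1}, because $\sqrt3<2$. \hfill$\square$

\section{Proof of Lemma \ref{lem:vote}}\label{app:vote}
The case $g=0$ is trivial. The argument does not depend on whether $\sgn(0)$ is $1$ or $-1$, so by reflection we may assume $g>0$. Put
\[
\tau=\sqrt{g^2+3s^2}\le g+\sqrt3s .
\]

\emph{One vote.} Generate $G_k$ as the abscissa of a uniform point under the graph of its density. Given the height of that point, $G_k$ is uniform on an interval $[g-Z,g+Z]$; an atom at $g$ corresponds to $Z=0$. This is Khinchine's representation. It gives $\E Z^2=3\Var(G_k)\le3s^2$ and
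\[
\E[\sgn(G_k)\mid Z]=\frac{g}{\max(g,Z)}\ge\frac g{\sqrt{g^2+Z^2}} .
\]
Since $x\mapsto x^{-1/2}$ is convex, Jensen's inequality yields $\E\,\sgn(G_k)\ge g/\tau$. Thus $\tau\,\sgn(G_k)$ has mean at least $g$. Its square is $\tau^2$, so its variance is at most $\tau^2-g^2=3s^2$.

\emph{The sum.} Let $X=\tau Y/\|\bc\|_1$, which has the same sign as $Y$. It is a weighted average of the independent variables $\tau\,\sgn(G_k)$, plus $\tau\zeta/\|\bc\|_1$. Hence $\mu:=\E X\ge g$. Bounding the mean absolute deviation of the average by its standard deviation, we get
\begin{equation}\label{eq:dev}
\E|X-\mu|\le\sqrt3s\frac{\|\bc\|_2}{\|\bc\|_1}+\tau\frac{\E|\zeta|}{\|\bc\|_1}.
\end{equation}
Finally,
\[
\mu\,\sgn(X)=|X|-(X-\mu)\,\sgn(X)\ge X-|X-\mu| .
\]
Taking expectations and multiplying by $g/\mu\in(0,1]$ gives $\E[g\,\sgn(X)]\ge g-\E|X-\mu|$. With \eqref{eq:dev} and $\tau\le g+\sqrt3s$, this proves the lemma. \hfill$\square$

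\begin{remark}[Choice of Normalization]
The bound of \cite[Lemma 1]{sr} reads $\E\,\sgn(G_k)\ge g/(g+\sqrt3s)$. Used above, it would give the variance bound $3s^2+2\sqrt3gs$, which grows with the gradient. The smaller denominator $\sqrt{g^2+3s^2}$ makes $g$ cancel.
\end{remark}

\section{Proof of Theorems \ref{th:fad} and \ref{th:csi}}\label{app:fad}
Theorem \ref{th:fad} follows from the case $\epsilon=0$ of Theorem \ref{th:csi}, since $\pi/2>1$. To prove the latter, fix a round and a coordinate. Condition on the earlier rounds and on the errors $\Delta_k$, and let $J=|\mathcal K|$.

\emph{Fixed channels.} Condition also on $\mathbf h=(h_k)$. If $J=0$, then $v_i=\sgn(\zeta)$ has mean zero. Otherwise, each active device has weight $c_k=1-\mathrm{Re}(\Delta_k/\hat h_k)\in[1-\epsilon,1+\epsilon]$, so
\[
\|\bc\|_1\ge(1-\epsilon)J,\qquad
\frac{\|\bc\|_2^2}{\|\bc\|_1^2}\le\frac{1+\epsilon}{\|\bc\|_1}\le\frac1{(1-\epsilon)^2J}.
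\]
For $J\ge1$, Lemma \ref{lem:vote} and $\E|\zeta|\le\sqrt{2/(\pi\rho)}$ therefore give
\begin{equation}\label{eq:cond}
\E[g_iv_i\mid\mathbf h]\ge|g_i|-\frac{\sqrt3s_i}{(1-\epsilon)\sqrt J}-\frac{|g_i|+\sqrt3s_i}{J\sqrt{\rho_\epsilon}} .
\end{equation}

\emph{Averaging.} Device $k$ is silent when $h_k$ lies in the disc of radius $\sqrt{g_{\sf th}}$ about $-\Delta_k$. The density of $h_k$ decreases with $|h_k|$, so among sets of this area the centered disc has the largest probability. The devices are thus active independently, each with probability at least $\alpha$. Hence $\E(1-t)^J\le(1-\alpha t)^K\le e^{-\alpha Kt}$ for $t\in[0,1]$. In particular $\Prob(J=0)\le(1-\alpha)^K$, and the standard integral for an inverse moment \cite{cs} gives
\[
\E\Big[\frac{\mathbf 1_{J\ge1}}J\Big]\le\E\frac2{J+1}=2\int_0^1\E(1-t)^J\,dt\le\frac2{\alpha K}.
\]
By Cauchy--Schwarz, $\E[\mathbf 1_{J\ge1}/\sqrt J]\le\sqrt{2/(\alpha K)}$.

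None of these bounds depends on the $\Delta_k$. Averaging \eqref{eq:cond} therefore gives \eqref{eq:align} with $a=a_\epsilon$ and
\[
C=\frac{\sqrt6}{(1-\epsilon)\sqrt{\alpha K}}+\frac{2\sqrt3}{\alpha K\sqrt{\rho_\epsilon}} .
\]
The derivation of \eqref{eq:descent} used nothing about the channel except \eqref{eq:align}, so \eqref{eq:csi} follows. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{zhu} G. Zhu, Y. Du, D. G\"und\"uz, and K. Huang, ``One-bit over-the-air aggregation for communication-efficient federated edge learning: Design and convergence analysis,'' arXiv:2001.05713, 2020.
\bibitem{b18} J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, ``signSGD: Compressed optimisation for non-convex problems,'' in \emph{Proc. ICML}, 2018. arXiv:1802.04434.
\bibitem{b19} J. Bernstein, J. Zhao, K. Azizzadenesheli, and A. Anandkumar, ``signSGD with majority vote is communication efficient and fault tolerant,'' in \emph{Proc. ICLR}, 2019. arXiv:1810.05291.
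\bibitem{sr} M. Safaryan and P. Richt\'arik, ``Stochastic sign descent methods: New algorithms and better theory,'' in \emph{Proc. ICML}, 2021. arXiv:1905.12938.
\bibitem{cw} H. Chen and W. Wang, ``Enhancing SignSGD: Small-batch convergence analysis and a hybrid switching strategy,'' arXiv:2604.25550, 2026.
\bibitem{paz} H. Paz, A. Danjou, and E. M. El Mhamdi, ``Robust binary-compressed communication in distributed learning and the optimality of SignSGD,'' arXiv:2612.02170, 2026.
\bibitem{jz} R. Jiang and S. Zhou, ``Cluster-based cooperative digital over-the-air aggregation for wireless federated edge learning,'' arXiv:2008.00994, 2020.
\bibitem{chen} X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong, ``Distributed training with heterogeneous data: Bridging median- and mean-based algorithms,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{jin} R. Jin, Y. Huang, X. He, H. Dai, and T. Wu, ``Stochastic-sign SGD for federated learning with theoretical guarantees,'' arXiv:2002.10940, 2020.
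\bibitem{dj} S. Dharmadhikari and K. Joag-Dev, \emph{Unimodality, Convexity, and Applications}. Academic Press, 1988.
\bibitem{kl} C. A. J. Klaassen, ``A Markovian Gauss inequality for asymmetric deviations from the mode of symmetric unimodal distributions,'' \emph{Theory Probab. Math. Statist.}, vol. 111, pp. 9--19, 2024.
\bibitem{hl} J. L. Hodges and E. L. Lehmann, ``The efficiency of some nonparametric competitors of the $t$-test,'' \emph{Ann. Math. Statist.}, vol. 27, pp. 324--335, 1956.
\bibitem{cm} A. Cutkosky and H. Mehta, ``Momentum improves normalized SGD,'' in \emph{Proc. ICML}, 2020.
\bibitem{cs} M. T. Chao and W. E. Strawderman, ``Negative moments of positive random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 67, pp. 429--431, 1972.
\end{thebibliography}
\end{document}
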